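# Sign-SGD Is Sample-Optimal on Convex Problems with Moving Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch Sign-SGD uses $O(L_\infty\Delta^*\nu^2/\varepsilon^4)$ samples to reach $\|\nabla f\|_1\leqslant\varepsilon$, where $\nu$ bounds, at each point, the sum of the coordinate-wise standard deviations of the stochastic gradient. Medyakov et al. (2025) obtain the same exponent for their parameter-free sign methods, although they assume convexity and smooth samples. In Euclidean geometry, either assumption lowers the exponent. We prove that in $\ell_\infty$ geometry the two together do not. On a family of randomly masked softmax losses, every estimator needs $\Omega(L_\infty\Delta^*\nu^2/\varepsilon^4)$ samples, even if it sees each sampled loss in full. The cause is that the noise moves between coordinates as the point changes. We measure this movement by a ratio $\rho$ and determine the number of stochastic gradients needed for every $\rho$, up to logarithms. For gradient methods, the $\varepsilon^{-4}$ bound already holds in polynomial dimension. For unrestricted estimators, superpolynomial dimension is necessary.

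## 1 Introduction

Sign-based optimizers need little memory and send one bit per coordinate. Their standard analysis, however, relies on large mini-batches. Sign-SGD (Bernstein et al., 2018) performs the update

$$x^{t+1}=x^t-\gamma\,\mathrm{sign}\Big(\frac1b\sum_{j=1}^b g_{\xi^{t,j}}(x^t)\Big),\tag{1}$$

and both the number of iterations and the batch size $b$ are of order $\varepsilon^{-2}$.

Medyakov et al. (2025) introduce ALIAS, which chooses $\gamma$ automatically. They assume that the objective is convex and that every sampled loss is smooth, and they evaluate each sample at two points. Their Remark 3.10 nevertheless takes $\widetilde O(\varepsilon^{-2})$ iterations with batches of size $t+1$, so it uses $\widetilde O(\varepsilon^{-4})$ samples.

This looks wasteful. In Euclidean geometry, smooth samples lower the cost to $\varepsilon^{-3}$, and convexity lowers it to $\widetilde O(\varepsilon^{-2})$. We ask how much of this saving is available for sign methods.

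The answer depends on the order of a sum and a supremum. Let $\sigma_i(x)$ be the standard deviation of coordinate $i$ of the stochastic gradient at $x$. The guarantees of ALIAS are stated with $\sum_i\sup_x\sigma_i(x)$, but the single-node proofs use only $\sup_x\sum_i\sigma_i(x)$. We show that in terms of the second quantity no saving is possible. We also show how the saving appears as the two quantities approach each other.

## 2 Brief Literature Review and Contributions

We first review the known bounds and what they leave open, and then state our results.

### 2.1 Related work

• **Sign-SGD.** The $\varepsilon^{-4}$ upper bound goes back to Bernstein et al. (2018). Naganuma et al. (2026) use the pointwise quantity $\sum_i\sigma_i(x)$ to select batch sizes. Tao et al. (2026a,b) prove $\varepsilon^{-4}$ lower bounds for Sign-SGD without and with momentum. *These bounds concern particular algorithms and do not impose convexity.*

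• **Small gradients in Euclidean geometry.** For non-convex objectives, Arjevani et al. (2023) show that the optimal exponent is 4 under bounded variance and 3 under mean-squared smoothness. For convex objectives it is 2 (Allen-Zhu, 2018; Foster et al., 2019). Foster et al. also study estimators that see whole sampled losses. They show that $O(\sigma^2\varepsilon^{-2}\log^3(L\Delta/\varepsilon^2))$ samples suffice, where $\sigma^2$ bounds the Euclidean variance at each point. *Smoothness thus enters the Euclidean sample complexity only through a logarithm.*

• **Non-Euclidean lower bounds.** Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2020, 2024) rule out acceleration in $\ell_\infty$ geometry, up to logarithms. See Pelleriti et al. (2026) for recent upper bounds. *These works use exact gradients. Adding the usual statistical bound gives a sum of two terms of order $\varepsilon^{-2}$, not their product.*

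• **Masked losses.** Shalev-Shwartz et al. (2009) use coordinates that no sample touches to defeat empirical risk minimization. Areces et al. (2026) use masked losses to prove a stationarity lower bound for Lipschitz convex problems that grows logarithmically with the dimension. These are the closest antecedents of our first construction. *By the result of Foster et al., such a device cannot give a polynomial loss for smooth Euclidean problems.*

### 2.2 Contributions

Write $N=L_\infty\Delta^*/\varepsilon^2$ and $B=\nu^2/\varepsilon^2$. Up to constants, these are the iteration count and the batch size of Sign-SGD.

• **A statistical $\varepsilon^{-4}$ lower bound.** Every estimator needs $\Omega(NB)$ samples on convex smooth losses. Sign-SGD matches this up to an absolute constant. To our knowledge, the best previous lower bound for this class was of order $N+B$, up to logarithms.

• **The cost of moving noise.** If $\sum_i\sup_x\sigma_i(x)\leqslant\rho\nu$, the optimal number of stochastic gradients is $\widetilde\Theta(N+B\min\{N,\rho\})$. The lower bound allows randomization and unlimited reuse of samples.

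• **Samples versus gradients.** In dimension $d$, $\widetilde O(B\log^3 d)$ samples suffice. The large dimension in the first result is therefore unavoidable.

## 3 Lower Bounds and Complexity Analysis

• **Notation.** The objective is $f=\mathbb E f_\xi$ on $\mathbb R^d$, and the starting point is $0$. We write $g_\xi=\nabla f_\xi$, so that $\mathbb Eg_\xi=\nabla f$, and set $\sigma_i(x)^2=\mathbb E[g_\xi(x)-\nabla f(x)]_i^2$. In our bounds, a tilde hides powers of $\ln N$ only. Throughout, $N\geqslant120$, $B\geqslant2048$ and $\rho\geqslant1$.

• **Assumptions.**

**Assumption 3.1.** Every $f_\xi$ is convex and satisfies $\|g_\xi(x)-g_\xi(y)\|_1\leqslant L_\infty\|x-y\|_\infty$ for all $x,y$.

**Assumption 3.2.** The function $f$ attains its minimum, and $f(0)-\min f\leqslant\Delta^*$.

**Assumption 3.3.** For every $x$, $\sum_i\sigma_i(x)\leqslant\nu$.

**Assumption 3.4.** There is a vector $\sigma$ with $\|\sigma\|_1\leqslant\rho\nu$ such that $\sigma_i(x)\leqslant\sigma_i$ for all $x$ and $i$.

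Problems of this kind satisfy all the single-node stochastic assumptions of Medyakov et al. The case $\rho=1$ is their noise condition with $\nu=\|\sigma\|_1$. Assumption 3.3 implies Assumption 3.4 with $\rho=d$. We write $\rho=\infty$ when Assumption 3.4 is dropped.

• **Complexities.** An algorithm may be randomized, and it knows $d$, $\sigma$ and all the constants. It must return $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|_1\leqslant\varepsilon$ on every problem satisfying Assumptions 3.1–3.4, in every dimension.

- $\mathsf S(\rho)$ is the least number of independent samples that suffices when each function $f_\xi$ is revealed in full.
- $\mathsf Q(\rho)$ is the least number of oracle calls that suffices. A call returns $f_\xi(x)$ and $g_\xi(x)$ at a chosen point, for either a new sample or any earlier one.

Clearly $\mathsf S(\rho)\leqslant\mathsf Q(\rho)$.

### 3.1 Full-sample setting

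Fix integers $m\geqslant2$ and $K\geqslant1$, and let $d=2m4^K$. The unknown is a sign vector $\theta\in\{\pm1\}^d$. A sample is a set $A\subseteq[d]$ that contains each index independently with probability $1/m$. Its loss is

$$f_A(x)=\ln\Big(1+\sum_{i\in A}e^{-\theta_ix_i}\Big)+\chi(x),\qquad \chi(x)=\frac1{20d}\sum_{i=1}^d\ln\cosh x_i.\tag{2}$$

The term $\chi$ only ensures that a minimizer exists.

**Theorem 3.5.** The family (2), after rescaling, gives

$$\mathsf S(\rho)>\Big\lfloor\frac B{1024}\Big\rfloor\cdot\Big\lfloor\min\Big\{\frac N{40},\ \log_4(4\rho)\Big\}\Big\rfloor .$$

In particular, $\mathsf S(\infty)=\Omega(L_\infty\Delta^*\nu^2/\varepsilon^4)$.

**Discussion of the results.** A batch of $m$ samples reveals a constant fraction of the signs that are still unknown. The softmax then shifts its weight to the coordinates that remain wrong. The loss therefore falls by only a constant, and the gradient stays large. This can happen $K$ times within an initial gap of $O(K)$.

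The main step is to show that the noise level is $O(\sqrt m)$ at every point, whatever $K$ is (Lemma B.2). Since the theorem restricts only the data, it applies to momentum, variance reduction, higher-order methods and repeated passes alike.

### 3.2 Stochastic gradients setting

For algorithms that use gradients, much less movement of the noise has the same effect.

**Theorem 3.6.** We have

$$\mathsf Q(\rho)>\frac12\max\Big\{\Big\lfloor\frac N{120}\Big\rfloor,\ \Big\lfloor\frac B{64}\Big\rfloor\cdot\Big\lfloor\min\Big\{\frac N{120},\ \rho\Big\}\Big\rfloor\Big\}.$$

The hard problems have dimension $O(BN^3\ln(BN))$.

**Discussion of the results.** The objective averages about $B$ independent chains on disjoint coordinates. A call advances one chain by one link. The gradient of a chain has bounded $\ell_1$-norm, but it may sit on any link. Hence $\nu$ does not depend on the chain length, while $\|\sigma\|_1$ is proportional to it. We join the links by a one-sided soft maximum, which avoids the logarithmic loss of the usual local smoothing.

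### 3.3 Upper bounds

**Theorem 3.7.** The following bounds hold.

(a) $\mathsf Q(\rho)\leqslant\lceil8N\rceil\lceil16B\rceil$ for every $\rho\leqslant\infty$, and method (1) achieves this.

(b) $\mathsf Q(\rho)=O(N\ln N+\rho B\ln^3N)$.

(c) $\mathsf S(\rho)=O(N\ln N+B\ln^3(2\rho)\ln^3N)$.

(d) In dimension $d$, $O(B\ln^3(dN)\ln^3N)$ fully revealed samples suffice, for every $\rho$.

Part (a) is the argument of Bernstein et al. (2018), included for completeness. Combining the three theorems gives our main conclusion.

**Corollary 3.8.** For every $\rho$,

$$\mathsf Q(\rho)=\widetilde\Theta\Big(\frac{L_\infty\Delta^*}{\varepsilon^2}+\min\Big\{\frac{L_\infty\Delta^*\nu^2}{\varepsilon^4},\ \frac{\rho\nu^2}{\varepsilon^2}\Big\}\Big).$$

Moreover, with absolute constants and no logarithmic factors,

$$\mathsf Q(\rho)=\Theta(NB)\ \text{ for }\rho\geqslant N,\qquad \mathsf S(\rho)=\Theta(NB)\ \text{ for }\rho\geqslant4^{N/40}.$$

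**Remark 3.9.** In the $\varepsilon^{-4}$ lower bounds, $\nu$ cannot be replaced by $\|\sigma\|_1$. Indeed, part (b) with $\rho=1$ uses $\widetilde O((L_\infty\Delta^*+\|\sigma\|_1^2)/\varepsilon^2)$ calls. Any family that forces the exponent 4 must have $\rho\to\infty$ as $\varepsilon\to0$.

**Discussion of the results.** The single-node analysis of ALIAS (Medyakov et al., 2025, Appendix F.2) uses the variance assumption only to bound the $\ell_1$-error of a batch at a point independent of that batch. Assumption 3.3 gives the same bound with $\nu$ in place of $\|\sigma\|_1$. By Theorem 3.5, no dimension-free analysis that uses the noise only in this way can improve the exponent 4, for any algorithm.

An improvement must use the fact that the noise stays on the same coordinates. When $N\asymp B$, the largest possible gain in gradient calls over the Sign-SGD bound is $\max\{1,N/\rho\}$, up to logarithms.

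Part (d) shows that a sample lower bound of order $NB$ requires $\ln(dN)=\Omega(N^{1/3}/\ln N)$. It also separates the two resources. In the dimension of Theorem 3.6, with $N\asymp B\asymp\varepsilon^{-2}$ and $\rho\geqslant N$, one needs $\Omega(\varepsilon^{-4})$ gradient calls although $\widetilde O(\varepsilon^{-2})$ samples suffice.

## 4 Conclusion

Under a pointwise bound on coordinate-wise noise, mini-batch Sign-SGD has the optimal dimension-free sample complexity, even on convex smooth losses. The ratio $\rho$ determines how far gradient methods can improve on it. For unrestricted estimators and intermediate $\rho$, our bounds do not match. The power of $\ln\rho$ lies between 1 and 3, and we do not know whether the term $N\ln N$ in Theorem 3.7(c) can be removed.

## Appendix A. Additional Notation and General Inequalities

**Notation.** We write $X(c,R)=\{x:\|x-c\|_\infty\leqslant R\}$. A *unit line* is a map $t\mapsto x+th$ with $\|h\|_\infty\leqslant1$.

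**General inequalities.** A convex differentiable function $\phi$ on $\mathbb R^d$ is $L$-smooth in the sense of Assumption 3.1 if and only if

$$\phi(y)\leqslant\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|_\infty^2\quad\text{for all }x,y\tag{Sm}$$

(Nesterov, 2018, Theorem 2.1.5). For this it suffices that, on every unit line, $\phi'$ is locally Lipschitz and $\phi''\leqslant L$ almost everywhere.

If $\widehat g$ averages $b$ fresh stochastic gradients at $x$, Minkowski's inequality gives

$$\mathbb E\|\widehat g-\nabla f(x)\|_1\leqslant\big(\mathbb E\|\widehat g-\nabla f(x)\|_1^2\big)^{1/2}\leqslant\nu/\sqrt b.\tag{Batch}$$

The function $\chi$ in (2) is convex, coercive, non-negative and $\frac1{20}$-smooth. It satisfies $\chi(0)=0$ and $\|\nabla\chi\|_1\leqslant\frac1{20}$. Adding it to every sample does not change the noise.

**Rescaling.** Suppose a problem has $L'$-smooth convex samples and initial gap at most $\Delta'$. Replace $f_\xi(x)$ by $4\varepsilon a f_\xi(x/a)$, where $a=4\varepsilon L'/L_\infty$. Gradients are multiplied by $4\varepsilon$, the smoothness constant becomes $L_\infty$, and the gap is at most $16\varepsilon^2L'\Delta'/L_\infty$. To prove a lower bound, it therefore suffices to give a random problem with

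$$16L'\Delta'\leqslant N,\qquad\sup_x\sum_i\sigma_i(x)\leqslant\frac{\sqrt B}4,\qquad\|\sigma\|_1\leqslant\frac{\rho\sqrt B}4,\tag{3}$$

on which every algorithm within the budget has $\mathbb E\|\nabla f(\widehat x)\|_1>\frac14$. Averaging then yields one fixed bad problem for each algorithm. In both constructions, $\sigma$ does not depend on the hidden signs.

## Appendix B. Proofs for the Full-Sample Setting

**Lemma B.1 (Inverse moment).** Let $Y=\sum_j\delta_ja_j$ be a non-empty finite sum, where the $\delta_j$ are independent Bernoulli$(p)$ variables, $p>0$, and $0<a_j\leqslant a$. Then $\mathbb E(a+Y)^{-2}\leqslant2/(\mathbb EY)^2$.

*Proof.* By homogeneity, take $a=1$. Let $P$ be a Poisson variable with mean $\mu=\mathbb EY$. For $t\geqslant0$, concavity gives $1-e^{-ta_j}\geqslant a_j(1-e^{-t})$. Hence

$$\mathbb Ee^{-tY}=\prod_j\big(1-p(1-e^{-ta_j})\big)\leqslant e^{-\mu(1-e^{-t})}=\mathbb Ee^{-tP}.$$

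Multiply by $te^{-t}$ and integrate over $t\geqslant0$. This gives

$$\mathbb E\frac1{(1+Y)^2}\leqslant\mathbb E\frac1{(1+P)^2}\leqslant\mathbb E\frac2{(P+1)(P+2)}=\frac{2\,\mathbb P(P\geqslant2)}{\mu^2}\leqslant\frac2{\mu^2}.\qquad\square$$

**Lemma B.2 (Noise of a masked softmax).** Let $m$ divide $d$, let $\delta_1,\dots,\delta_d$ be independent Bernoulli$(1/m)$ variables, and let $a_1,\dots,a_d>0$. Put $q_i=\delta_ia_i/(1+\sum_j\delta_ja_j)$. Then

$$\sum_{i=1}^d(\mathbb Eq_i^2)^{1/2}\leqslant7\sqrt m.$$

*Proof.* Sort the weights so that $a_1\geqslant\dots\geqslant a_d$. Split the indices into consecutive groups $G_0,G_1,\dots$ of size $m$. Let $E_l$ be the event that $G_l$ is the first group containing an index with $\delta_i=1$. The probability that $G_0,\dots,G_{l-1}$ contain no such index is $(1-1/m)^{lm}\leqslant e^{-l}$.

Fix $l$. Indices in earlier groups have $q_i=0$ on $E_l$. For $i\in G_l$, the bound $q_i\leqslant\delta_i$ gives $\mathbb E[q_i^2\mathbf 1_{E_l}]\leqslant e^{-l}/m$. Thus

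$$\sum_{i\in G_l}\big(\mathbb E[q_i^2\mathbf 1_{E_l}]\big)^{1/2}\leqslant e^{-l/2}\sqrt m.\tag{4}$$

Let $I$ be the union of the later groups, and suppose it is non-empty. Put

$$a=\min_{j\in G_l}a_j,\qquad W=\sum_{j\in I}a_j,\qquad Y=\sum_{j\in I}\delta_ja_j.$$

On $E_l$, the denominator of $q_i$ is at least $a+Y$. The event $E_l$ is independent of $(\delta_j)_{j\in I}$, and setting $\delta_i=1$ can only increase $Y$. So for $i\in I$, Lemma B.1 with $\mathbb EY=W/m$ gives

$$\mathbb E[q_i^2\mathbf 1_{E_l}]\leqslant e^{-l}a_i^2\,\mathbb E\frac{\delta_i}{(a+Y)^2}\leqslant\frac{e^{-l}a_i^2}m\,\mathbb E\frac1{(a+Y)^2}\leqslant\frac{2m\,e^{-l}a_i^2}{W^2}.$$

Consequently,

$$\sum_{i\in I}\big(\mathbb E[q_i^2\mathbf 1_{E_l}]\big)^{1/2}\leqslant e^{-l/2}\sqrt{2m}.\tag{5}$$

Finally, $q_i=\sum_lq_i\mathbf 1_{E_l}$. By Minkowski's inequality, (4) and (5), the required sum is at most $(1+\sqrt2)\sqrt m/(1-e^{-1/2})<7\sqrt m$. $\square$

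**Proof of Theorem 3.5.** Take $m=\lfloor B/1024\rfloor\geqslant2$ and $K=\lfloor\min\{N/40,\log_4(4\rho)\}\rfloor\geqslant1$. Draw $\theta$ uniformly at random.

**Step 1: the problem satisfies (3).** The first term of (2) is convex. Its second derivative on a unit line is the variance of a random variable with values in $[-1,1]$. Hence we may take $L'=1.05$.

The function $f$ is non-negative and coercive. By Jensen's inequality,

$$f(0)\leqslant\ln(1+2\cdot4^K)\leqslant K\ln9.$$

So $16L'\Delta'\leqslant37K\leqslant N$.

Put $a_i=e^{-\theta_ix_i}$ and $\delta_i=\mathbf 1_{i\in A}$. In the notation of Lemma B.2,

$$[\nabla f_A(x)-\nabla\chi(x)]_i=-\theta_iq_i.\tag{6}$$

The lemma gives $\sum_i\sigma_i(x)\leqslant7\sqrt m\leqslant\sqrt B/4$. Since $q_i\leqslant\delta_i$, we may take $\sigma_i=m^{-1/2}$. Then

$$\|\sigma\|_1=2\cdot4^K\sqrt m\leqslant8\rho\sqrt m\leqslant\rho\sqrt B/4.$$

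**Step 2: wrong signs keep the gradient large.** In (6), coordinate $i$ never has the sign $+\theta_i$, so averaging over $A$ causes no cancellation. Writing $Z=\sum_{i\in A}e^{-\theta_ix_i}$, we obtain

$$\|\nabla f(x)-\nabla\chi(x)\|_1=\mathbb E_A\frac Z{1+Z}\geqslant\frac12\,\mathbb P_A\big(\theta_ix_i\leqslant0\text{ for some }i\in A\big).\tag{7}$$

**Step 3: enough signs are wrong.** Suppose the estimator uses $n\leqslant mK$ samples $A_1,\dots,A_n$. Let $U$ be the set of indices that lie in none of them. The sampled functions are determined by these sets and by the signs outside $U$.

Condition on these data and on the estimator's randomness. Then $\widehat x$ is fixed, while the signs in $U$ are independent and uniform. Put $s_i=1$ if $\widehat x_i\geqslant0$ and $s_i=-1$ otherwise. The set $U'=\{i\in U:\theta_i=-s_i\}$ is a uniformly random subset of $U$, and $\theta_i\widehat x_i\leqslant0$ on $U'$.

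Unconditionally, each index therefore lies in $U'$ independently, with probability

$$\tfrac12(1-1/m)^n\geqslant\tfrac12\,4^{-K}.$$

For a fresh sample $A$, each index lies in $A\cap U'$ independently, with probability at least $1/d$. Hence $\mathbb P(A\cap U'\neq\emptyset)\geqslant1-1/e$. By (7),

$$\mathbb E\|\nabla f(\widehat x)\|_1\geqslant\frac12\Big(1-\frac1e\Big)-\frac1{20}>\frac14.\qquad\square$$

## Appendix C. Proofs for the Stochastic Gradients Setting

We use random signs on disjoint blocks, as Diakonikolas and Guzmán (2020) do, and independent chains for the summands, as Woodworth and Srebro (2016) do. Handling unbounded queries by offsets that grow with the query is an idea of Garg et al. (2021). Our offsets must also have small partial derivatives, to keep $\|\sigma\|_1$ small. We build them from the norm that governs Rademacher tails (Montgomery-Smith, 1990).

Let $\psi(u)=e^u-1$ for $u\leqslant0$ and $\psi(u)=u$ for $u\geqslant0$. Define $\operatorname{smax}(z_1)=z_1$ and

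$$\operatorname{smax}(z_1,\dots,z_k)=v+\psi(z_1-v),\qquad\text{where }v=\operatorname{smax}(z_2,\dots,z_k).$$

**Lemma C.1 (One-sided soft maximum).**

(i) The function $\operatorname{smax}$ is convex and continuously differentiable, and its gradient is a probability vector. Also, $z_k-(k-1)\leqslant\operatorname{smax}(z)\leqslant\max_jz_j$.

(ii) If $z_t\geqslant z_j$ for all $j>t$, then its value and gradient at $z$ equal those of $\operatorname{smax}(z_1,\dots,z_t)$.

(iii) If the functions $z_j(x)$ are convex and $\beta$-smooth with $\|\nabla z_j\|_1\leqslant G$, then $\operatorname{smax}(z_1(x),\dots,z_k(x))$ is convex and $(4G^2+\beta)$-smooth.

*Proof.* The map $(z,v)\mapsto v+\psi(z-v)$ is convex and lies between $v-1$ and $\max\{z,v\}$. Its partial derivatives are $q$ and $1-q$, where $q=\min\{1,e^{z-v}\}$. Induction gives (i) and the convexity in (iii).

Under the hypothesis of (ii), part (i) gives $z_t\geqslant\operatorname{smax}(z_{t+1},\dots,z_k)$. Level $t$ of the recursion therefore has value $z_t$ and $q=1$. This proves (ii).

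For (iii), restrict to a unit line and let $\phi=v+\psi(z_1-v)$. Then $\phi'=qz_1'+(1-q)v'$ is locally Lipschitz. Almost everywhere, $|q'|\leqslant q|z_1'-v'|$, and $|z_1'-v'|\leqslant2G$. Hence

$$\phi''\leqslant q(z_1'-v')^2+qz_1''+(1-q)v''\leqslant q(4G^2+\beta)+(1-q)v''.$$

Induction on $k$ completes the proof. $\square$

Fix integers $m,K\geqslant1$, and set $\tau^2=2\ln(8mK^2)$ and $r=\lceil400K^2\tau^2\rceil$. Let $\mathcal U=\{u\in\mathbb R^r:\|u\|_\infty\leqslant1,\ \|u\|_2\leqslant\tau\}$, and define

$$\omega(y)=\frac1r\max_{u\in\mathcal U}\Big\{\langle u,y\rangle+\frac K2\big(\tau^2-\|u\|_2^2\big)\Big\}.$$

**Lemma C.2 (Offset).** The function $\omega$ is convex, non-negative and $\frac1K$-smooth. It satisfies

$$\omega(0)\leqslant\frac1{800K},\qquad\|\nabla\omega\|_\infty\leqslant\frac1r,\qquad\|\nabla\omega\|_1\leqslant\frac1{20K}.$$

For fixed $y$ and uniform $\theta\in\{\pm1\}^r$, we have $\mathbb P\big(|\langle\theta,y\rangle|>r\omega(y)\big)\leqslant1/(4mK^2)$.

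*Proof.* We have $\omega(0)=K\tau^2/(2r)$ and $\nabla\omega(y)=\Pi_{\mathcal U}(y/K)/r$, where $\Pi_{\mathcal U}$ is the Euclidean projection. In particular, $\|\nabla\omega\|_\infty\leqslant1/r$ and $\|\nabla\omega\|_1\leqslant\tau/\sqrt r$. The projection is non-expansive, so on a unit line $\omega''\leqslant\|h\|_2^2/(rK)\leqslant1/K$.

The support function of the intersection $\mathcal U$ is the infimal convolution of the two support functions. Thus

$$r\omega(y)\geqslant\max_{u\in\mathcal U}\langle u,y\rangle=\min_{y'+y''=y}\big(\|y'\|_1+\tau\|y''\|_2\big)\geqslant0.$$

For an optimal splitting, $|\langle\theta,y\rangle|>r\omega(y)$ implies $|\langle\theta,y''\rangle|>\tau\|y''\|_2$. By Hoeffding's inequality, this has probability at most $2e^{-\tau^2/2}=1/(4mK^2)$. $\square$

**Proof of Theorem 3.6.**

**Step 1: one chain.** For $y=(y_1,\dots,y_K)\in(\mathbb R^r)^K$ and $\theta_1,\dots,\theta_K\in\{\pm1\}^r$, put

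$$z_k(y)=\frac{\langle\theta_k,y_k\rangle}r+\omega(y_k)+2\sum_{l>k}\omega(y_l),$$

$$F=\operatorname{smax}(z_1,\dots,z_K,0),\qquad F^{[t]}=\operatorname{smax}(z_1,\dots,z_t).$$

Each $z_k$ is convex and 2-smooth. Its offsets contribute at most $0.1$ to $\|\nabla z_k\|_1$, and $\|\nabla z_k\|_\infty\leqslant2/r$. By Lemma C.1, $F$ is convex and $6.84$-smooth, with

$$\|\nabla F\|_1\leqslant1.1,\qquad\|\nabla F\|_\infty\leqslant2/r,\qquad F(0)\leqslant1/400,\qquad F\geqslant-K.$$

For $t\leqslant K$, call $y$ *$t$-good* if $|\langle\theta_k,y_k\rangle|\leqslant r\omega(y_k)$ for all $k\geqslant t$. At such a point, $z_t\geqslant2\sum_{l>t}\omega(y_l)$. This quantity is non-negative and is at least $z_k$ for every $k>t$. By Lemma C.1(ii), $F$ and $F^{[t]}$ have the same value and gradient at $y$.

That gradient is a convex combination of $\nabla z_1,\dots,\nabla z_t$. The vectors $\theta_k/r$ have unit $\ell_1$-norm and lie on disjoint blocks. Therefore

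$$\|\nabla F(y)\|_1\geqslant0.9\quad\text{whenever $y$ is $t$-good for some $t\leqslant K$}.\tag{8}$$

**Step 2: the problem satisfies (3).** Take $m$ chains $F_1,\dots,F_m$ with independent uniform signs. Write $x=(x^{(1)},\dots,x^{(m)})\in\mathbb R^{mKr}$. A sample is a uniform index $j\in[m]$, and its loss is

$$f_j(x)=F_j(x^{(j)})+\chi(x).$$

The mean $f$ is coercive. We may take $L'=7$ and $\Delta'=K+1/400$, so $16L'\Delta'\leqslant120K$.

A coordinate $i$ of chain $j$ has $\sigma_i(x)\leqslant|\partial_iF_j(x^{(j)})|/\sqrt m$. Thus $\sum_i\sigma_i(x)\leqslant1.1\sqrt m$. We may take $\sigma_i=2/(r\sqrt m)$, which gives $\|\sigma\|_1=2K\sqrt m$. Hence (3) holds for

$$m=\lfloor B/64\rfloor,\qquad K=\lfloor\min\{N/120,\rho\}\rfloor.$$

It also holds for $m=1$ and $K=\lfloor N/120\rfloor$, since there is then no noise and we may take $\sigma=0$. In both cases the dimension is $O(BN^3\ln(BN))$.

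**Step 3: each call reveals at most one link.** Suppose an algorithm makes at most $mK/2$ calls. We let it choose the index $j$ of each call. This only strengthens it, because it can simulate both sampling and reuse. After it stops, append one call to every chain at its output $\widehat x$.

Consider a modified oracle. For $t\leqslant K$, it answers the $t$-th call to chain $j$ using $F_j^{[t]}$ in place of $F_j$. It answers later calls using $F_j$.

In the modified run, the occurrence and location of the $t$-th call to chain $j$ are determined by the algorithm's randomness, the other chains, and the first $t-1$ sign vectors of chain $j$. They are therefore independent of that chain's remaining sign vectors. Apply Lemma C.2 and a union bound over at most $mK^2$ triples $(j,t,k)$. With probability at least $3/4$, for all $j$ and all $t\leqslant K$, the $t$-th call to chain $j$ is $t$-good if it is made. On this event every modified answer is the true answer, so the two runs coincide.

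At most $m/2$ chains receive $K$ or more calls before the appended ones. On the event above, (8) applies at $\widehat x$ to every other chain. The chains use disjoint coordinates, so

$$\mathbb E\|\nabla f(\widehat x)\|_1\geqslant\frac34\Big(\frac{0.9}2-\frac1{20}\Big)=0.3>\frac14.\qquad\square$$

## Appendix D. Proofs for the Upper Bounds

Put

$$J=\lceil\log_2(8N)\rceil,\qquad\eta=\frac{\varepsilon}{2J},\qquad R_j=2^{-j}\,\frac{4\Delta^*}{\varepsilon}.$$

**Lemma D.1 (Shrinking boxes).** Let $x^0=0$. For $j=1,\dots,J$, suppose that $x^j\in X(x^{j-1},R_j)$ and that, conditionally on the past,

$$\mathbb Ef(x^j)\leqslant\min_{X(x^{j-1},R_j)}f+\eta R_j.$$

Then $\mathbb E\|\nabla f(x^J)\|_1\leqslant\varepsilon$.

*Proof.* Let $\mu_j=\min_{X(x^j,R_j)}f$ and $s_j=(f(x^j)-\mu_j)/R_j$. Then $s_0\leqslant\varepsilon/4$.

The boxes $X(x^j,R_j)$ are nested, so $\mu_j\geqslant\mu_{j-1}$. The midpoint of $x^{j-1}$ and a point attaining $\mu_{j-1}$ lies in $X(x^{j-1},R_j)$. By convexity, conditionally on the past,

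$$\mathbb E[f(x^j)-\mu_j]\leqslant\tfrac12\big(f(x^{j-1})-\mu_{j-1}\big)+\eta R_j.$$

Hence $\mathbb Es_j\leqslant\mathbb Es_{j-1}+\eta$, and $\mathbb Es_J\leqslant3\varepsilon/4$. Applying (Sm) to a sign step of length $R_J$ gives

$$\|\nabla f(x^J)\|_1\leqslant s_J+L_\infty R_J/2\leqslant s_J+\varepsilon/4.\qquad\square$$

It remains to minimize $f$ over a box $X=X(c,R)$ with expected error at most $\eta R$. For finite $\rho$, define

$$w_i=\frac{\sigma_i}{2\rho\nu}+\frac1{2d},\qquad|x|^2=\sum_iw_ix_i^2,\qquad|g|_*^2=\sum_i\frac{g_i^2}{w_i}.$$

Since $\sum_iw_i\leqslant1$, $w_i\geqslant1/(2d)$ and $\sigma_i(x)\leqslant2\rho\nu w_i$, we have

$$|x|\leqslant\|x\|_\infty\leqslant\sqrt{2d}\,|x|,\qquad\mathbb E|g_\xi(x)-\nabla f(x)|_*^2\leqslant V:=2\rho\nu^2.\tag{9}$$

The next lemma uses the accelerated scheme of Lan (2012). Its curvature term is bounded by the diameter of the box, as in the analysis of the Frank–Wolfe method.

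**Lemma D.2 (Gradient solver).** Let $z_0,u\in X$ be independent of future samples, with $\mathbb E|z_0-u|^2\leqslant D^2$. Given $z_0$ and $D$, one can use $T$ fresh stochastic gradients to compute $y_T\in X$ with

$$\mathbb E[f(y_T)-f(u)]\leqslant\frac{8L_\infty R^2}T+2D\sqrt{\frac VT}.$$

*Proof.* Put $y_0=z_0$, $\alpha_t=2/(t+1)$, $\Gamma_t=t(t+1)/2$ and $\beta=\sqrt{T^3V}/D$. For $t=1,\dots,T$, draw a stochastic gradient $g_t$ at $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$, and set

$$z_t=\arg\min_{z\in X}\Big\{t\langle g_t,z\rangle+\frac\beta2|z-z_{t-1}|^2\Big\},\qquad y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t.$$

Since $\|y_t-x_t\|_\infty\leqslant2R\alpha_t$, convexity and (Sm) give

$$\Gamma_tf(y_t)\leqslant\Gamma_{t-1}f(y_{t-1})+tf(u)+t\langle\nabla f(x_t),z_t-u\rangle+4L_\infty R^2.$$

Optimality of $z_t$ gives

$$t\langle g_t,z_t-u\rangle\leqslant\frac\beta2\big(|z_{t-1}-u|^2-|z_t-u|^2-|z_t-z_{t-1}|^2\big).$$

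For $\zeta_t=\nabla f(x_t)-g_t$, Young's inequality gives

$$t\langle\zeta_t,z_t-u\rangle\leqslant t\langle\zeta_t,z_{t-1}-u\rangle+\frac{t^2|\zeta_t|_*^2}{2\beta}+\frac\beta2|z_t-z_{t-1}|^2.$$

The first term on the right has mean zero. Add the three inequalities, sum over $t$, and use (9):

$$\Gamma_T\,\mathbb E[f(y_T)-f(u)]\leqslant4L_\infty R^2T+\frac{\beta D^2}2+\frac{T^3V}{2\beta}.$$

The claim follows from $\Gamma_T\geqslant T^2/2$. $\square$

The last lemma uses increasing regularization, as in Allen-Zhu (2018), Foster et al. (2019) and Feldman et al. (2020). We pair the noise with the $\ell_\infty$-diameter of the box, so the loss in each round does not depend on where the noise sits.

**Lemma D.3 (Localization).** From $Hb$ fully revealed samples one can compute $c_H\in X$ with the following property. There is a point $u_H\in X$, determined by $f$ and these samples, such that

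$$\mathbb E|c_H-u_H|^2\leqslant2^{-H}R^2,\qquad\mathbb Ef(u_H)\leqslant\min_Xf+\frac{2HR\nu}{\sqrt b}.$$

*Proof.* Put $\delta=R\nu/\sqrt b$ and $\lambda_k=2^k\delta/R^2$. Let $c_0=c$, and let $u_0$ minimize $f$ over $X$. In round $k$, let $\widehat f_k$ be the mean of $b$ fresh losses, and define

$$c_k=\arg\min_X\big\{\widehat f_k+\lambda_k|\cdot-c_{k-1}|^2\big\},\qquad u_k=\arg\min_X\big\{f+\lambda_k|\cdot-c_{k-1}|^2\big\}.$$

The two optimality conditions and the convexity of $\widehat f_k$ give

$$2\lambda_k|c_k-u_k|^2\leqslant\langle\nabla\widehat f_k(u_k)-\nabla f(u_k),u_k-c_k\rangle\leqslant2R\,\|\nabla\widehat f_k(u_k)-\nabla f(u_k)\|_1.$$

The point $u_k$ is independent of batch $k$. By (Batch), $\lambda_k\mathbb E|c_k-u_k|^2\leqslant\delta$. This also holds for $k=0$, and $k=H$ gives the first claim.

By the definition of $u_k$,

$$f(u_k)\leqslant f(u_{k-1})+\lambda_k|u_{k-1}-c_{k-1}|^2.$$

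Hence $\mathbb Ef(u_k)\leqslant\mathbb Ef(u_{k-1})+2\delta$. Summing over $k$ gives the second claim. $\square$

**Proof of Theorem 3.7.**

(a) For any $g,\widehat g$, we have $\langle g,\mathrm{sign}(\widehat g)\rangle\geqslant\|g\|_1-2\|\widehat g-g\|_1$. Sum (Sm) along the iterates (1) and apply (Batch):

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1\leqslant\frac{\Delta^*}{\gamma T}+\frac{\gamma L_\infty}2+\frac{2\nu}{\sqrt b}.$$

For $\gamma=\varepsilon/(2L_\infty)$, $T=\lceil8N\rceil$ and $b=\lceil16B\rceil$, the right side is at most $\varepsilon$. Return a uniformly random iterate.

The other parts use Lemma D.1 together with

$$\sum_{j=1}^J\frac{L_\infty R_j}\eta\leqslant8NJ,\qquad J\,\frac{\nu^2}{\eta^2}=4BJ^3.\tag{10}$$

(b) On each box, apply Lemma D.2 with $z_0=c$, $D=R$ and $u$ a minimizer of $f$ over $X$. Error $\eta R$ costs $O(L_\infty R/\eta+\rho\nu^2/\eta^2)$ calls. Sum over the boxes using (10).

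(c) On each box, apply Lemma D.3 with $H=\lceil\log_2(2\rho)\rceil$ and $b=\lceil16H^2\nu^2/\eta^2\rceil$. Then $\mathbb Ef(u_H)\leqslant\min_Xf+\eta R/2$.

Next apply Lemma D.2 with $z_0=c_H$, $u=u_H$ and $D^2=R^2/(2\rho)$. Since $D^2V=R^2\nu^2$, an additional error of $\eta R/2$ costs $O(L_\infty R/\eta+\nu^2/\eta^2)$ samples. By (10), the total is $O(NJ+BH^3J^3)$.

(d) Use Assumption 3.4 with $\sigma_i=\nu$ and $\rho=d$. All the boxes lie in $X(0,R_0)$. By (Sm), $\|\nabla f(0)\|_1\leqslant\sqrt{2L_\infty\Delta^*}$, so on that set

$$\|\nabla f\|_1\leqslant\sqrt{2L_\infty\Delta^*}+L_\infty R_0\leqslant5N\varepsilon.$$

On each box, apply Lemma D.3 with $b=\lceil16H^2\nu^2/\eta^2\rceil$ and return $c_H$. By (9),

$$\mathbb E[f(c_H)-f(u_H)]\leqslant5N\varepsilon\sqrt{2d}\;2^{-H/2}R.$$

This is at most $\eta R/2$ for some $H=O(\ln(dN))$, so the total error on the box is at most $\eta R$. By (10), the number of samples is $JHb=O(BH^3J^3)$. $\square$
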